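# A Fault-Tolerant Parallel Viscosity Subgradient Extragradient Method for Common Solutions of Monotone Variational Inequalities under a Sharp Redundancy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Peeyada, Yambangwai and Cholamjiak proved that a parallel viscosity method converges strongly to a common solution of $N$ monotone Lipschitz variational inequalities in a Hilbert space. We extend their method and theorem to the case in which up to $b$ of the $N$ vectors computed in each parallel step are replaced by arbitrary vectors. The bound $b<N/2$ is known, but the faulty positions are unknown and may change at every step. Suppose that common solutions exist and that every other point violates at least $2b+1$ of the inequalities. Under the original conditions on the weights, the iterates then converge strongly to the same solution as without faults. No strong monotonicity, error bound or uniqueness is needed, and $b=0$ gives the original theorem. For $b\ge1$, no method works in general with $2b$ in place of $2b+1$. The price is memory: the method stores $\binom Nb$ runs if the faulty positions are fixed, and a growing number if they move. For fixed positions we also prove a residual bound and give an application to deblurring with some wrong frames.

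**Keywords:** variational inequality; common solution; viscosity method; subgradient extragradient method; Byzantine faults; Hilbert space

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A map $f:H\to H$ is a *contraction* with constant $k\in[0,1)$ if $\|f(x)-f(y)\|\le k\|x-y\|$ for all $x,y$. A map $A:H\to H$ is *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The variational inequality problem [1] asks for a point of
$$VI(C,A)=\{p\in C:\ \langle Ap,v-p\rangle\ge0\ \text{ for all }v\in C\}.$$

The extragradient method of Korpelevich [2] projects twice onto $C$ in each step. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space. With a line search and parameters $\rho,\mu\in(0,1)$, their step $x\mapsto Tx$ reads
$$
\begin{cases}
y=P_C(x-\lambda Ax),\\
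\lambda\text{ the largest of }1,\rho,\rho^2,\dots\text{ with }\lambda\|Ax-Ay\|\le\mu\|x-y\|,\\
Tx=P_Q(x-\lambda Ay),\quad Q=\{v:\langle x-\lambda Ax-y,v-y\rangle\le0\}.
\end{cases}\tag{1}
$$
Shehu and Iyiola [4] obtained strong convergence by combining (1) with the viscosity iteration of Moudafi [5].

The common solution problem [6] involves operators $A_1,\dots,A_N$ and asks for a point of
$$F=\bigcap_{i=1}^NF_i,\qquad F_i=VI(C,A_i).$$
Let $T_i$ be the step (1) for $A_i$. Suantai, Peeyada, Yambangwai and Cholamjiak [7] compute these steps on separate processors and form the convex combination
$$x_{n+1}=\alpha_n^0f(x_n)+\sum_{i=1}^N\alpha_n^iT_ix_n.\tag{2}$$
Their Theorem 1 assumes that the $A_i$ are monotone and Lipschitz, $F\ne\emptyset$, $\alpha_n^0\to0$, $\sum\alpha_n^0=\infty$, and $\liminf\alpha_n^i>0$ for $i\ge1$. It concludes that $x_n$ converges strongly to the point $x^*=P_Ff(x^*)$.

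Related work covers uniformly continuous operators [8], intermittent use of the operators [9], random activation [10], and infinite families with small perturbations [11]. These results require every computed vector to be exact or asymptotically exact. One wrong operator can make $F$ empty. It can also steer (2) to a wrong limit while all residuals tend to zero (Example 1).

Errors of arbitrary size have been studied in distributed optimization. The closest result is due to Gupta and Vaidya [12], who showed that exact minimization with $b$ faulty agents requires any $N-2b$ correct agents to determine the set of minimizers. Their general algorithm receives whole cost functions and minimizes them exactly. Iterative methods are known for minimization [12], convex feasibility [13], linear systems [14] and a single averaged variational inequality [15]. Their convergence results are finite-dimensional and rest on quantitative hypotheses, such as strong convexity, linear regularity or a spectral bound. We know of no iterative method for common solutions in Hilbert space that tolerates such errors under redundancy alone.

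In this paper we construct such a method. Let $N>2b$, and let $\widehat F$ be the set of points that belong to at least $N-2b$ of the sets $F_i$. Our only additional hypothesis on the problem is
$$\widehat F=F,\tag{3}$$
which holds automatically when $b=0$. We prove the following.

- Under (3), all points sent to the processors converge strongly to $x^*$, even if $b$ replies are arbitrary at every step and their positions change (Theorem 1). For $b=0$ the method is exactly (2).
- Condition (3) is necessary for our method to converge for all contractions and starting points. The number $2b$ in it cannot be lowered for any method (Theorem 2). Theorem 3 gives the corresponding criterion for one given contraction.
- For fixed faulty positions and suitable weights, the least squared residual after $M$ parallel steps is $O(\binom Nb/M)$. This bound does not use (3). In that generality, no deterministic method has a cost polynomial in $N$ and the inverse accuracy (Theorem 4).

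Condition (3) and the indistinguishability arguments are adapted from [12]. Running one estimator for each guess of the faulty set is familiar from secure state estimation [16], and tracking all possible histories of lies is familiar from search with errors [17]. Sums of cutting planes serve as certificates in [18]. The new ingredient is a rule by which viscosity runs test each other's certificates. It removes bias inside $F$ without any estimate of the distance to $F$.

## 2. Preliminaries

We first collect some standard facts.

**Lemma 1** ([19,20]). *Let $x,y\in H$ and $\beta\in[0,1]$.*

(i) *A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,v-z\rangle\le0$ for all $v\in C$. In that case $\|z-v\|^2\le\|x-v\|^2-\|x-z\|^2$ for all $v\in C$.*

(ii) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

(iii) $(1-\beta)\|x\|^2+\beta\|y\|^2=\|(1-\beta)x+\beta y\|^2+\beta(1-\beta)\|x-y\|^2$.

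(iv) *If $A$ is continuous and monotone on $C$, then $VI(C,A)=\{p\in C:\langle Av,v-p\rangle\ge0\text{ for all }v\in C\}$. In particular, this set is closed and convex.*

**Lemma 2** (Xu [21]). *Let $a_m\ge0$ and $a_{m+1}\le(1-\beta_m)a_m+\beta_m\varepsilon_m$, where $\beta_m\in[0,1]$, $\sum\beta_m=\infty$ and $\varepsilon_m\to0$. Then $a_m\to0$.*

The next lemma is essentially known [3,4,8]. We prove it in the form that we need. Put $\nu=(1-\mu)/2$.

**Lemma 3.** *Let $A:H\to H$ be monotone on $C$ and uniformly continuous on bounded sets.*

(i) *The step (1) is well defined.*

(ii) *For $x\in H$ and $p\in VI(C,A)$, we have $\|Tx-p\|^2\le\|x-p\|^2-\nu\|Tx-x\|^2$.*

(iii) *If $x_j\rightharpoonup p$ and $Tx_j-x_j\to0$, then $p\in VI(C,A)$.*

**Proof.** Write $y_\lambda=P_C(x-\lambda Ax)$ and $r_\lambda=\|x-y_\lambda\|$. Adding the projection inequalities for $y_\lambda$ and $y_{\lambda'}$ and using the Cauchy–Schwarz inequality gives $(r_\lambda/\lambda-r_{\lambda'}/\lambda')(r_\lambda-r_{\lambda'})\le0$. Hence $r_\lambda/\lambda$ is nonincreasing in $\lambda$.

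(i) If $x\notin C$, then $r_\lambda\ge\operatorname{dist}(x,C)>0$, while $\lambda\|Ax-Ay_\lambda\|\to0$ as $\lambda\to0$. If $x\in C$ and $r_1>0$, then $r_\lambda/\lambda\ge r_1$, while $Ay_\lambda\to Ax$. If $r_1=0$, then $\lambda=1$ is accepted.

(ii) Let $z=Tx$. Since $p\in C\subset Q$ and $\langle Ay,y-p\rangle\ge0$, Lemma 1(i) gives
$$\|z-p\|^2\le\|x-p\|^2-\|x-y\|^2-\|y-z\|^2+2\langle x-\lambda Ay-y,z-y\rangle .$$
As $z\in Q$, the last term is at most $2\lambda\langle Ax-Ay,z-y\rangle\le\mu(\|x-y\|^2+\|y-z\|^2)$. Now use $\|x-z\|^2\le2\|x-y\|^2+2\|y-z\|^2$.

(iii) We omit the index $j$. Since $y=P_Q(x-\lambda Ax)$, we have $\|Tx-y\|\le\mu r_\lambda$. Thus $(1-\mu)r_\lambda\le\|Tx-x\|\to0$.

Put $\lambda'=\min\{1,\lambda/\rho\}$ and $y'=y_{\lambda'}$. Then $r_{\lambda'}\le r_\lambda/\rho\to0$, so $Ax-Ay'\to0$. Also $r_{\lambda'}/\lambda'\to0$, because either $\lambda'=1$ or the line search rejected $\lambda'$. For $v\in C$,
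$$\langle Av,v-y'\rangle\ge\langle Ay',v-y'\rangle\ge\langle Ay'-Ax+(x-y')/\lambda',\,v-y'\rangle\to0 .$$
Since $y'\rightharpoonup p$, we get $p\in C$, and Lemma 1(iv) applies. □

## 3. Main Results

We assume that each $A_i:H\to H$ is monotone on $C$ and uniformly continuous on bounded sets, and that $F\neq\emptyset$. Let $f:H\to H$ be a contraction with constant $k$, and put
$$x^*=P_Ff(x^*),\qquad q=f(x^*)-x^*.$$
The weights satisfy $\alpha_m^0\in(0,1)$, $\alpha_m^i\ge0$ and $\sum_{i=0}^N\alpha_m^i=1$.

Fix an integer $b$ with $0\le2b<N$, and let $\mathcal E$ be the family of $b$-element subsets of $\{1,\dots,N\}$. A *broadcast* sends a point $x$ to all processors and receives replies $z^1,\dots,z^N\in H$. Each broadcast has an unknown *fault set* $E'\in\mathcal E$ such that
$$z^i=T_ix\qquad(i\notin E').$$
The other replies are arbitrary and may depend on the whole history. The faults are *fixed* if $E'$ is the same in all broadcasts.

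The algorithm keeps a finite list of *states* $c=(m_c,x_c,u_c,t_c,\ell_c)$. Each state summarizes one run of (2):

- $m_c$ is its step counter and $x_c$ is its current point;
- $u_c$ is an average of its points;
- $t_c\ge0$ measures the spread of these points and the accumulated residuals;
- $\ell_c$ is a continuous affine function, which is nonpositive on $F$ if the run has used only correct replies.

For states $c,w$ and $p\in H$, define
$$V_c(p)=\|u_c-p\|^2+t_c,\qquad s(c,w)=\ell_c(u_w)-\tfrac12V_w(x_c)-\frac1{m_c}.$$
A positive value of $s(c,w)$ is evidence from $w$ against $c$.

**Algorithm 1.** *Choose $\rho,\mu\in(0,1)$ and $x_1\in H$. Put*
$$\sigma=\frac{1-k^2}2,\qquad\beta_m=\frac{\sigma\alpha_m^0}{1-\sigma\alpha_m^0}.$$
*Start with $n=1$ and $\mathcal L_1=\mathcal S_0=\{o\}$, where $o=(1,x_1,x_1,0,0)$.*

**Step 1:** *Let $\mathcal S_n$ consist of all states $c\in\mathcal L_n$ that minimize*
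$$s_n(c)=\max\Big\{0,\ \max_{w\in\mathcal S_{n-1}}s(c,w)\Big\}.$$

**Step 2:** *For each $c=(m,x,u,t,\ell)\in\mathcal S_n$, broadcast $x$ and receive $z^1,\dots,z^N$.*

**Step 3:** *For each such $c$ and each $E\in\mathcal E$, put $v^i=z^i$ for $i\notin E$ and $v^i=x$ for $i\in E$. Compute*
$$D=\nu\sum_{i=1}^N\alpha_m^i\|v^i-x\|^2,\qquad e(p)=D+\sum_{i=1}^N\alpha_m^i\big(\|v^i-p\|^2-\|x-p\|^2\big).$$
*Define the child $c^E=(m+1,x^+,u^+,t^+,\ell^+)$ by*
$$
\begin{aligned}
x^+&=\alpha_m^0f(x)+\sum_{i=1}^N\alpha_m^iv^i,\\
u^+&=(1-\beta_m)u+\beta_mx^+,\\
t^+&=(1-\beta_m)t+\beta_m(1-\beta_m)\|x^+-u\|^2+D,\\
\ell^+&=(1-\beta_m)\ell+(1+\beta_m)e .
\end{aligned}
$$
*Obtain $\mathcal L_{n+1}$ from $\mathcal L_n$ by replacing each $c\in\mathcal S_n$ with its children. Increase $n$ by one and return to Step 1.*

The function $e$ is affine, so a state is stored as three vectors and three numbers.

For fixed faults there is a cheaper **fixed-fault version**. It starts with one copy of $o$ for each $E\in\mathcal E$, and the run labelled $E$ keeps only the child $c^E$. Its list always has $\binom Nb$ states. For $b=0$, both versions have a single state, whose points are the iterates (2).

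**Theorem 1.** *Suppose that*

(a) $\alpha_m^0\to0$ *and* $\sum_m\alpha_m^0=\infty$;

(b) $\alpha_m^0=o(\alpha_m^i)$ *for* $i=1,\dots,N$;

(c) $\widehat F=F$.

*Then, for every choice of fault sets and faulty replies, Algorithm 1 satisfies*
$$\lim_{n\to\infty}\ \max_{c\in\mathcal S_n}\|x_c-x^*\|=0 .$$
*Thus the whole sequence of broadcast points converges strongly to $x^*$. If the faults are fixed, the same holds for the fixed-fault version.*

The weight conditions of [7] imply (a) and (b). Hence the case $b=0$ contains [7, Theorem 1].

**Proof.** Put $\pi_m=\prod_{j<m}(1-\beta_j)$. Since $\sigma\alpha_m^0\le\beta_m\le\alpha_m^0<1$, we have $0<\pi_m\to0$. When discussing one parent $c$ and one child $c^+$, we write $\alpha=\alpha_m^0$ and $\beta=\beta_m$. By Lemma 1(iii),
$$V_{c^+}(p)=(1-\beta)V_c(p)+\beta\|x^+-p\|^2+D.\tag{4}$$
Condition (c) implies
$$\langle q,p-x^*\rangle\le0\qquad\text{for all }p\in\widehat F.\tag{5}$$
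Claims 1–4 below use (c) only through (5), and they do not use the selection rule of Step 1.

**Claim 1.** *Let*
$$\Gamma_c(p)=\|x_c-p\|^2+V_c(p)-\frac2\sigma\langle f(p)-p,u_c-p\rangle .$$
*For every state $c$ and every $p\in H$,*
$$\Gamma_c(p)\le\ell_c(p)+\pi_{m_c}\Gamma_o(p).\tag{6}$$

Write
$$x^+-p=\Big[\alpha(f(x)-f(p))+\sum_i\alpha_m^i(v^i-p)\Big]+\alpha(f(p)-p).$$
Lemma 1(ii), convexity of $\|\cdot\|^2$ and the definition of $e$ give
$$\|x^+-p\|^2+D\le(1-2\sigma\alpha)\|x-p\|^2+e(p)+2\alpha\langle f(p)-p,x^+-p\rangle .$$
Multiply by $1+\beta$, and use $(1+\beta)(1-2\sigma\alpha)=1-\beta$ and $(1+\beta)\alpha=\beta/\sigma$. Together with (4) and $D\ge0$, this yields
$$\Gamma_{c^+}(p)\le(1-\beta)\Gamma_c(p)+(1+\beta)e(p).$$
Induction proves (6). Note that no property of the replies was used.

**Claim 2.** *Let $\varphi$ be a continuous affine function with $\varphi\le0$ on $\widehat F$, and let $\varepsilon>0$. Every state $c$ with a sufficiently large counter satisfies*
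$$\varphi(u_c)\le2\varepsilon\,(1+V_c(x^*)).$$

We first show that there is $m_0$ such that every parent with counter $m\ge m_0$ and each of its children satisfy
$$\varphi(x^+)\le\varepsilon\big(1+\|x^+-x^*\|^2+D/\beta\big).\tag{7}$$
Suppose that (7) fails along a sequence of such pairs with $m\to\infty$. Since $\varphi$ grows at most linearly, $x^+$ and $D/\beta$ are bounded along this sequence. Hence $\nu\alpha_m^i\|v^i-x\|^2\le D=O(\alpha_m^0)$, and (b) gives $v^i-x\to0$ for every $i$. Moreover,
$$\|x^+-x\|\le\alpha\big(\|f(x^+)-x^+\|+2\|x^+-x\|\big)+\max_i\|v^i-x\|,$$
so $x^+-x\to0$.

Pass to a subsequence on which $x\rightharpoonup p$ and on which both the label $E$ and the fault set $E'$ are constant. For $i\notin E\cup E'$ we have $v^i=T_ix$, so $p\in F_i$ by Lemma 3(iii). Thus $p\in\widehat F$. But the failure of (7) gives $\varphi(p)\ge\varepsilon$, a contradiction.

Now put $U_c=\varphi(u_c)-\varepsilon(1+V_c(x^*))$. Since $V_c(x^*)\ge\|u_c-x^*\|^2$, there is a constant $U\ge0$ with $U_c\le U$ for all states. By (4) and (7), $U_{c^+}\le(1-\beta)U_c$ when $m_c\ge m_0$. Therefore $U_c\le U\pi_{m_c}/\pi_{m_0}\le\varepsilon$ for large $m_c$, which proves the claim.

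**Claim 3.** *Suppose that $m_{c_j}\to\infty$, $p_j\to x^*$ and*
$$\limsup_j\Big(\ell_{c_j}(p_j)-\tfrac12\|x_{c_j}-p_j\|^2\Big)\le0 .$$
*Then $x_{c_j}\to x^*$ and $V_{c_j}(x^*)\to0$.*

By (6), there are $\eta_j\to0$ such that
$$\tfrac12\|x_{c_j}-p_j\|^2+V_{c_j}(p_j)\le\frac2\sigma\langle f(p_j)-p_j,u_{c_j}-p_j\rangle+\eta_j .$$
Since $V_{c_j}(p_j)\ge\|u_{c_j}-p_j\|^2$, both sides are bounded. The right side therefore equals $\frac2\sigma\langle q,u_{c_j}-x^*\rangle+o(1)$. Its upper limit is at most zero by (5) and Claim 2. This proves the claim.

We next define the *correct* states. The initial state is correct; in the fixed-fault version we take the copy labelled with the fault set. If a correct state $h$ is selected and its broadcast has fault set $E'$, then its child $h^{E'}$ is correct. The correct states form a chain, and each list $\mathcal L_n$ contains exactly one of them, denoted by $h_n$.

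Along this chain $v^i\in\{x,T_ix\}$. Lemma 3(ii) then gives $e\le0$ on $F$, and hence
$$\ell_h\le0\ \text{ on }F\quad\text{for every correct state }h.\tag{8}$$

**Claim 4.** *Suppose that the chain of correct states is infinite. Then $x_h\to x^*$ and $V_h(x^*)\to0$ along it. Moreover, for each $\varepsilon>0$,*
$$s(h,w)\le\varepsilon-\tfrac18V_w(x^*)\tag{9}$$
*whenever $h$ is correct, $w$ is any state, and both counters are sufficiently large.*

The first assertion follows from (8) and Claim 3 with $p_j=x^*$. For the second, let $g_c=\frac12\nabla\ell_c$. We have
$$\tfrac12\nabla e=\sum_i\alpha_m^i(x-v^i)=x-x^++\alpha(f(x)-x),$$
and consequently
$$g^++x^+=(1-\beta)(g+x)+\beta\Big(2x-x^++\frac{f(x)-x}\sigma\Big).\tag{10}$$
Along the correct chain the last bracket tends to $x^*+q/\sigma$. Lemma 2 gives $g_h\to q/\sigma$.

By (8) and the inequality $V_w(x^*)\le2V_w(x_h)+2\|x_h-x^*\|^2$,
$$s(h,w)\le2\langle g_h,u_w-x^*\rangle+\tfrac12\|x_h-x^*\|^2-\tfrac14V_w(x^*).\tag{11}$$
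The first term on the right is at most
$$\frac2\sigma\langle q,u_w-x^*\rangle+\|g_h-q/\sigma\|\,(1+V_w(x^*)).$$
By (5) and Claim 2, this is at most an arbitrarily small multiple of $1+V_w(x^*)$ once both counters are large. This proves (9).

**Claim 5.** *The chain of correct states is infinite.*

Only finitely many states with a given counter are ever created, and each is selected at most once. Hence
$$\min_{c\in\mathcal S_n}m_c\to\infty.\tag{12}$$
Suppose that some correct state $h$ is never selected. By (8) and (c), Claim 2 applies to $\varphi=\ell_h$. Thus, for large $n$ and all $w\in\mathcal S_{n-1}$,
$$\ell_h(u_w)\le2\varepsilon\big(1+2\|x_h-x^*\|^2+2V_w(x_h)\big).$$
Choose $\varepsilon\le1/8$ with $2\varepsilon(1+2\|x_h-x^*\|^2)\le1/m_h$. Then $s_n(h)=0$, so $h$ is selected. This contradiction proves the claim.

We can now finish the proof. By Claims 4 and 5 and (12), there are $0\le\varepsilon_n\to0$ such that
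$$s(h_n,w)\le\varepsilon_n-\tfrac18V_w(x^*)\qquad(w\in\mathcal S_{n-1}).\tag{13}$$
Selected states minimize $s_n$, so
$$s(c,w)\le s_n(h_n)\le\varepsilon_n\qquad(c\in\mathcal S_n,\ w\in\mathcal S_{n-1}).\tag{14}$$
Put
$$\delta_n=\min_{c\in\mathcal S_n}V_c(x^*),\qquad\Delta_n=\max_{c\in\mathcal S_n}\big(\|x_c-x^*\|^2+V_c(x^*)\big).$$
In (14), take $w$ attaining $\delta_{n-1}$ and $c$ attaining $\Delta_n$. Then
$$\ell_c(u_w)-\tfrac12\|x_c-u_w\|^2\le\varepsilon_n+\tfrac12\delta_{n-1}+\frac1{m_c},\qquad\|u_w-x^*\|^2\le\delta_{n-1}.\tag{15}$$
By Claim 3, $\Delta_n\to0$ along every subsequence on which $\delta_{n-1}\to0$. We split the indices into two classes.

**Case 1:** $h_n\in\mathcal S_n$. Along these indices, $\delta_n\le V_{h_n}(x^*)\to0$.

**Case 2:** $h_n\notin\mathcal S_n$. Then $s_n(h_n)>0$, and (13) gives $\delta_{n-1}\le8\varepsilon_n$. Hence $\delta_n\le\Delta_n\to0$ along these indices.

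Thus $\delta_n\to0$ along the whole sequence. Applying (15) and Claim 3 once more gives $\Delta_n\to0$. □

The theorem also covers families in which $b$ of the operators are wrong, so that the full family may have no common solution.

**Corollary 1.** *Let $E_0\in\mathcal E$ be a fixed fault set, and impose the standing assumptions only on the operators $A_i$ with $i\notin E_0$. Suppose that any $N-2b$ of their solution sets have the same nonempty intersection $F_0$, and that (a) and (b) hold.*

(i) *The broadcast points of the fixed-fault version converge strongly to $x^*=P_{F_0}f(x^*)$.*

(ii) *Suppose also that $\liminf_m\alpha_m^i>0$ for all $i\ge1$. Suppose that each processor in $E_0$ applies (1) to a monotone Lipschitz operator whose variational inequality is not solved by $x^*$. Then, after finitely many iterations, only the run labelled $E_0$ is selected.*

**Proof.** (i) Regard the processors in $E_0$ as faulty evaluators of $I-P_{F_0}$. This operator is monotone and Lipschitz, and $VI(C,I-P_{F_0})=F_0$. The resulting family satisfies (c), so Theorem 1 applies.

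(ii) A run labelled $E\ne E_0$ uses some processor $i\in E_0$. If this run is selected infinitely often, then $x_c\to x^*$ and $t_c\to0$ along it, because $\Delta_n\to0$. Since $t^+\ge\nu\alpha_m^i\|z^i-x\|^2$, we get $z^i-x\to0$. By Lemma 3(iii), $x^*$ solves the variational inequality of processor $i$, a contradiction. □

We now show that the redundancy condition is sharp.

**Theorem 2.** *Let $b\ge1$.*

(i) *If $\widehat F\ne F$, there are a contraction, a starting point and fixed faults for which the conclusion of Theorem 1 fails, for both versions of Algorithm 1.*

(ii) *No method converges to $x^*$ for all families in which every point outside $F$ violates at least $2b$ of the inequalities. This is so even for affine operators on $\mathbb R$ and fixed faults.*

**Proof.** (i) Take $p\in\widehat F\setminus F$, $f\equiv p$ and $x_1=p$. Choose disjoint $E,E'\in\mathcal E$ such that $p\in F_i$ for $i\notin E\cup E'$. Let the processors in $E'$ always return the broadcast point. The run that always discards $E$ stays at $p$ and has $\ell=0$. Its value of $s_n$ is zero, so it is selected in every iteration. But $p\ne x^*$.

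(ii) Let $C=H=\mathbb R$. Define two families by $A_i^\pm x=x\mp1$ for $i\le2b$ and $A_i^\pm=0$ for $i>2b$. Their common solution sets are $\{1\}$ and $\{-1\}$, and every other point violates exactly $2b$ inequalities. Let processors $1,\dots,b$ use $A_i^+$ and let the others use $A_i^-$. These replies are admissible for both families, so any method fails for at least one of them. □

For one given contraction, (c) can be weakened to (5) if only an output sequence is required to converge.

**Theorem 3.** *Assume (a) and (b).*

(i) *Run Algorithm 1 with $\mathcal S_n=\mathcal L_n$, and let $c_n\in\mathcal L_n$ minimize $\max_{w\in\mathcal L_n}s(c,w)$. If (5) holds, then $x_{c_n}\to x^*$.*

(ii) *If (5) fails, then replacing $2b$ suitable operators by zero gives a family with a different viscosity solution. Under fixed faults, the two families can produce identical replies.*

**Proof.** (i) All states in $\mathcal L_n$ have counter $n$. Claim 4 gives $V_{h_n}(x^*)\to0$ and
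$$\limsup_n s(c_n,h_n)\le\limsup_n\max_{w\in\mathcal L_n}s(h_n,w)\le0 .$$
Apply Claim 3 with $p_n=u_{h_n}$.

(ii) Let $p\in\widehat F$ violate (5). Choose disjoint $E,E'\in\mathcal E$ with $p\in F_i$ for $i\notin E\cup E'$, and replace the operators in $E\cup E'$ by zero. The new common solution set contains $p$, so its viscosity solution is not $x^*$. Let the processors in $E'$ use the zero operator and let the others use $A_i$. These replies are admissible for the old family with fault set $E'$, and for the new family with fault set $E$. □

We turn to the cost under fixed faults. Define the *squared residual* of a broadcast by
$$r=\frac1N\min_{E\in\mathcal E}\sum_{i\notin E}\|z^i-x\|^2 .$$
It is computable from the replies. At least $N-2b$ terms of the minimal sum are true values $\|T_ix-x\|^2$.

**Theorem 4.** *Let the faults be fixed; condition (c) is not assumed. Put $B=\binom Nb$ and $R=\max\{1,\|x_1-x^*\|,\|q\|\}$.*

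(i) *Run the fixed-fault version with $\alpha_m^0=\frac1{m+1}$ and $\alpha_m^i=\frac m{N(m+1)}$. For every $M\ge2B$, one of the first $M$ broadcasts satisfies*
$$r\le\frac{KR^2B}{(1-\mu)M},$$
*where $K$ depends only on $k$.*

(ii) *Let $b\ge1$ and $M<B/N$. For every deterministic method based on broadcasts, there is an instance in $\mathbb R^N$, with monotone $1$-Lipschitz operators and $R=\sqrt b$, on which each of the first $M$ broadcasts has*
$$r\ge\frac{\mu^2(1-\mu)^2}{36N^3}.$$

**Proof.** (i) All implied constants depend only on $k$. Along the correct chain,
$$\|x^+-x^*\|\le(1-(1-k)\alpha)\|x-x^*\|+\alpha\|q\|,$$
so $\|x_h-x^*\|\le R/(1-k)$. Then (10) gives $\|g_h\|=O(R)$. Inequality (11) uses only (8), and so it gives (13) for all $n\ge1$ with $\varepsilon_n=O(R^2)$. Consequently (15) holds with these $\varepsilon_n$ for every $c\in\mathcal S_n$.

Since $\|f(p)-p\|\le R+2\|p-x^*\|$, inequality (6) shows that
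$$\|p-x^*\|=O(R),\quad\ell_c(p)-\tfrac12\|x_c-p\|^2\le O(R^2)\quad\Longrightarrow\quad V_c(x^*)=O(R^2).\tag{16}$$
If $h_n\in\mathcal S_n$, then (16) with $p=x^*$ gives $\delta_n=O(R^2)$. Otherwise $\delta_{n-1}\le8\varepsilon_n$, and (15) and (16) again give $\delta_n=O(R^2)$. Neither bound depends on $n$, and $\delta_0\le R^2$. One more use of (15) and (16) gives $t_c=O(R^2)$ for every selected state.

Some run makes $m\ge M/B\ge2$ of the first $M$ broadcasts. Let $c$ be its selected state with counter $m$, and let $D_j$ be its value of $D$ at counter $j$. If $r$ is the least squared residual among the $M$ broadcasts, then $D_j\ge\nu rj/(j+1)$. Since $\beta_l\le1/(l+1)$,
$$t_c\ge\sum_{j=1}^{m-1}D_j\prod_{l=j+1}^{m-1}(1-\beta_l)\ge\nu r\sum_{j=1}^{m-1}\frac jm\ge\frac{\nu rM}{4B}.$$
This proves (i).

(ii) We hide one vertex of a polytope, in the spirit of lower bounds for mixed-integer convex optimization [22]. Let $C=H=\mathbb R^N$, $x_1=0$ and $f\equiv0$. Write $y(E)=\sum_{j\in E}y_j$, and define
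$$K_i=\Big\{y\in[0,1]^N:\ \sum_jy_j=b,\ \ y_i=0,\ \ y(E)\le b-\tfrac13\text{ for all }E\in\mathcal E\Big\}.$$
This set is nonempty: it contains the vector with $y_i=0$ and all other entries equal to $b/(N-1)$. Answer every broadcast using the operators $\mu(I-P_{K_i})$. The line search accepts $\lambda=1$, and
$$z^i=x-\mu(1-\mu)(x-P_{K_i}x).$$

For every $x$ and $E\in\mathcal E$, some $i\notin E$ has $\operatorname{dist}(x,K_i)\ge1/(6N)$. Otherwise $|x_j|<1/(6N)$ for all $j\notin E$. The projection $y$ of $x$ onto one of these sets would then satisfy $y_j<1/(3N)$ for $j\notin E$. This gives $y(E)>b-\frac13$, which is impossible. Hence every broadcast has the stated residual.

It remains to find an instance that explains these replies. For $y\in K_i$ and $E\ne E'$,
$$y(E)+y(E')=y(E\cup E')+y(E\cap E')\le2b-1 .$$
Thus at most one of the constraints indexed by $\mathcal E$ is active at each projection. Since $NM<B$, the constraint of some $E_0$ is inactive at all $NM$ projections. Deleting it gives sets $K_i'$ with the same projections.

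Take $A_i=\mu(I-P_{K_i'})$ for $i\notin E_0$ and $A_i=0$ for $i\in E_0$, with fault set $E_0$. The replies are admissible for this family. Its only common solution is the indicator vector of $E_0$, so $R=\sqrt b$. □

Two examples show why simpler changes to (2) are not enough. Both satisfy (c) with $N=3$ and $b=1$, and we use weights satisfying (a) and (b).

**Example 1.** Let $C=H$ and $A_1=A_2=A_3=0$, so that $x^*$ is the fixed point of $f$. Let processor 1 use $x\mapsto x-a$ instead, where $a\in H$ is arbitrary. By Theorem 1 with $b=0$, the iterates (2) converge to $a$. All reported residuals tend to zero, so their decay does not reveal the fault.

**Example 2.** Consider a method
$$x_{n+1}=\alpha_n^0f(x_n)+(1-\alpha_n^0)\big(x_n+\Phi_n(z^1-x_n,z^2-x_n,z^3-x_n)\big),$$
where $\Phi_n$ is symmetric in its arguments and commutes with rotations. The mean, the geometric median and the mean after norm clipping are of this type.

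Identify $C=H=\mathbb R^2$ with $\mathbb C$. For small $\tau>0$, the equation $a-a^2=\tau e^{\mathrm i\pi/3}$ has a root with $\operatorname{Re}a>0$ and $|a|\le\mu$. Put $A_1x=ax$, $A_2x=\bar ax$ and $A_3x=x$. These operators are strongly monotone, and $F_i=\{0\}$ for each $i$.

Let processor 3 report $z^3=x+\tau x$. The three displacements are then $\tau x$ times the cube roots of unity, which forces $\Phi_n=0$. For $f\equiv1$, the method converges to $1$ instead of $x^*=0$.

## 4. Application to Image Restoration Problems

Let $x^\dagger\in C$ be an unknown image, observed in frames $d_1,\dots,d_N$. Frame $i$ is modelled by a bounded linear blurring operator $G_i$. As in [7], we consider the problems
$$\min_{x\in C}\ \tfrac12\|G_ix-d_i\|^2,\qquad i=1,\dots,N.\tag{17}$$
They are the variational inequalities of the monotone Lipschitz operators $A_ix=G_i^*(G_ix-d_i)$. We allow $b$ frames to have a wrong blur model or arbitrarily damaged data. The other frames are assumed to be exact.

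**Corollary 2.** *Suppose that $G_ix^\dagger=d_i$ for all $i$ outside an unknown set $E_0\in\mathcal E$, and that any $N-2b$ of these operators $G_i$ have trivial common kernel. Under (a) and (b), the broadcast points of the fixed-fault version converge in norm to $x^\dagger$.*

*If also $\liminf_m\alpha_m^i>0$ for all $i\ge1$ and $x^\dagger$ solves none of the problems (17) with $i\in E_0$, then eventually only the run that discards $E_0$ is selected.*

**Proof.** For $i\notin E_0$ we have $F_i=C\cap(x^\dagger+\ker G_i)$. Apply Corollary 1 with $F_0=\{x^\dagger\}$. □

For instance, let $H=L^2(\mathbb R^2)$ and let $G_i$ be convolution with a compactly supported probability measure. The Fourier transform of this measure is real analytic and not identically zero, so $G_i$ is injective. The kernel condition then holds whenever $N\ge2b+1$. In particular, consider continuous versions of the truncated Gaussian, out-of-focus and motion blurs used in [7]. Any one of the three frames may be arbitrary, and the image is still recovered in norm, although none of these blurs has a bounded inverse.

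## 5. Conclusions

The strong convergence theorem of [7] extends to parallel computations with $b$ arbitrary replies in every step, provided that any $N-2b$ of the variational inequalities determine the common solution set. The limit is unchanged, and the redundancy threshold is sharp. The method needs $b$ and a contraction constant of $f$, but no constants of the operators.

For fixed faults, the memory and the residual bound carry the factor $\binom Nb$. Without redundancy, every deterministic method may need $\binom Nb/N$ broadcasts; we do not claim that the product in Theorem 4(i) is optimal. For moving faults the list of states may grow exponentially, and we prove no rate. Whether a polynomial rate is possible there for fixed $N$ and $b$ is left open.
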